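# A note on generalised linear complementarity problems in infinitely many variables

Claude

*Autonomous unpublished manuscript*

For a bounded linear operator $A$, a vector $q$ and a closed, convex cone $S$ with polar $S^*$, we seek $z$ with

$$z\in S,\qquad Az-q\in S^*,\qquad \langle Az-q,z\rangle=0 .$$

In $R^n$, with $S$ pointed, this problem is solvable for every $q$ if zero is its only solution for $q=0$ and for $q=-p$, where $p$ is some vector of $\operatorname{int}S^*$. We extend this theorem to infinitely many variables, without compactness, monotonicity or coercivity of $A$. For convolution operators with summable kernel on any countable group, the same two hypotheses, imposed on bounded sequences, give a bounded solution for each bounded $q$. For arbitrary bounded operators on a Hilbert sum of finite-dimensional cones, the theorem holds if $p$ is uniformly interior and the hypotheses are replaced by a uniform bound, which is equivalent to them in $R^n$. A homotopy version is proved for cones in a separable Hilbert space whose metric projection is weakly sequentially continuous. The results apply to an operator for which every finite section of the problem is infeasible when $q>0$.

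## 1. Introduction

We are concerned with the existence, for every $q$, of a vector $z$ such that

$$z\in S,\qquad Az-q\in S^*,\qquad \langle Az-q,z\rangle=0. \tag{1.1}$$

Parida and Sahoo [12] call $A$ a $J$-matrix if (1.1) has only the zero solution for $q=0$; the usual name is now $R_0$. Their Theorem 4.2 concerns a pointed, closed, convex cone in $R^n$. It asserts that (1.1) is always solvable if $A\in J$ and if, for some $p\in\operatorname{int}S^*$, zero is also the only solution for $q=-p$. Karamardian [10] obtained this criterion for positively homogeneous maps. It was later absorbed into the theorem that a $J$-matrix of nonzero degree gives solvability for every $q$; see Facchinei and Pang [5], and Gowda and Sossa [7] for nonlinear extensions.

These results are finite-dimensional. The infinite-dimensional results known to us use additional structure. Borwein [2] and Gowda and Seidman [6] work with compactness properties of the cone, or with copositivity and weak semicontinuity properties of $\langle Az,z\rangle$. Isac [8] and Carbone and Zabreiko [4] use degrees for compact perturbations of the identity and for maps of class $(S)_+$. Galerkin methods [13] need solvable finite sections. But the hypotheses of [12] are not inherited by principal submatrices, and the maps associated with (1.1) are neither smooth nor, in general, compact perturbations of the identity.

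In this note we show that these additional assumptions can be dispensed with.

(i) Theorem 4.1 treats bounded sequences indexed by a countable group, and operators whose coefficients have a summable majorant. The hypotheses are those of [12], imposed on all limits of translates of $A$. For a convolution operator they concern $A$ alone. On $Z^d$ the theorem also gives solvability in every $\ell^r$, $1\le r\le\infty$.

(ii) Theorem 4.2 treats arbitrary bounded operators on Hilbert sums of finite-dimensional cones, such as the nonnegative cone of $\ell^2$. It assumes a uniformly interior $p$ and a uniform form of the two hypotheses.

(iii) Theorem 4.3 extends the nonzero degree criterion, in homotopy form, to cones with weakly sequentially continuous projection.

In finite dimensions the first two theorems reduce to that of [12], and the third to the degree criterion; no new finite matrices are claimed. Remark 4.4 gives an operator covered by (i) and (ii) to which the methods just described do not apply directly. Remarks 4.6 and 4.7 show that our uniformity assumptions and the condition on the cone cannot be omitted.

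The method is to let the homotopy parameter vary slowly from one coordinate to the next, so that the problem is nearly the given one on a large finite set of coordinates and is trivial far from it. Several ingredients are borrowed: the normal map of Robinson [15], a splitting property modelled on the lemma of Brezis and Lieb [3], cutting a vector where it is small as in Lions [11], and limit operators [14]. The slow variation is suggested by quasicentral approximate units [1]. The proof of Theorem 4.1 (b) adapts Sjöstrand's proof of Wiener's lemma [16].

## 2. Notations and definitions

The letter $H$ stands for a separable real Hilbert space, possibly of finite dimension, and $\rightharpoonup$ for weak convergence. Norms of finite-dimensional vectors and matrices are written $|\cdot|$. For a closed, convex cone $S\subset H$, put

$$S^*=\{w:\langle w,z\rangle\ge0\ \text{for all } z\in S\},\qquad \Lambda(S)=\{(z,w)\in S\times S^*:\langle z,w\rangle=0\}.$$

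The metric projection $\Pi$ onto $S$ is nonexpansive, and $z=\Pi x$ if, and only if, $(z,z-x)\in\Lambda(S)$. We call $S$ *admissible* if $\Pi$ is weakly sequentially continuous.

A map $F:H\to H$ is said to *split* if it is Lipschitz and weakly sequentially continuous, $F(0)=0$, and

$$\|F(x+y_k)-F(x)-F(y_k)\|\to0\quad\text{whenever } x\in H,\ y_k\rightharpoonup0 .$$

If $F$ splits, so does $I+TF$ for every bounded linear $T$.

The *normal map* of $A$ is $N_A=I+(A-I)\Pi$. The equation $N_Ax=q$ holds exactly when $x=z-Az+q$ for a solution $z$ of (1.1), and then $z=\Pi x$.

We write $A\in J_u$ if there is a $C$ such that $\|z\|\le C\|q\|$ whenever $z$ solves (1.1). Equivalently,

$$c(A)=\inf_{\|x\|=1}\|N_Ax\|>0 .$$

In finite dimensions $J_u=J$, by compactness of the sphere.

Let $B\subset H$ be a closed ball centred at $0$. A continuous map $F$ has *essential sections* on $B$, with constant $c>0$, if there is a nondecreasing sequence of finite-rank orthogonal projections $P_m\to I$ (strongly) such that, for every $m$,

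$$\|P_mF(x)\|\ge c\|x\|\quad\text{for } x\in B\cap P_mH,$$

and the Brouwer degree of $P_mF$ on $B\cap P_mH$, with respect to $0$, is nonzero. The identity has this property for $c\le 1$.

Finally, let $\Gamma$ be a countable group and $\ell^\infty=\ell^\infty(\Gamma,R^n)$. An operator on $\ell^\infty$ is *dominated* if

$$(Az)_g=\sum_{h\in\Gamma}a(g,h)z_{gh},\qquad |a(g,h)|\le\alpha_h,\qquad \alpha=\sum_h\alpha_h<\infty,$$

where the $a(g,h)$ are $n\times n$ matrices. Its *hull* consists of the operators with coefficients $\lim_k a(\gamma_kg,h)$, for all sequences $\gamma_k\in\Gamma$ along which these limits exist for every $g,h$. If $a(g,h)$ does not depend on $g$, then $A$ is a convolution operator and its hull is $\{A\}$.

Enumerate $\Gamma$, give the $k$th element and its inverse the cost $k$, and let $\rho(g)$ be the least total cost of a word representing $g$. The sets $\{\rho\le T\}$ are finite, and $|\rho(gh)-\rho(g)|\le\rho(h)$.

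## 3. Preliminary results

**LEMMA 3.1.** *Let $S$ be a closed, convex cone in $R^n$, and suppose that $\langle p,z\rangle\ge\delta|z|$ on $S$, where $\delta>0$. Let $t\ge0$.*

*(a) If $|x|\le\delta t$, then $x+tp\in S^*$ and $\Pi(x-tp)=0$.*

*(b) If $(z,x+tp)\in\Lambda(S)$ and $z\ne0$, then $\delta t\le|x|$.*

*(c) If $0<t\le t'$, then $|\Pi(x-tp)-\Pi(x-t'p)|^2\le\frac14(t'/t-1)|x|^2$.*

**Proof.** Parts (a) and (b) follow from $\langle \pm x+tp,z\rangle\ge(\delta t-|x|)|z|$ for $z\in S$.

For (c), call the two projections $u$ and $u'$. Since $\Pi$ is firmly nonexpansive,

$$|u-u'|^2\le(t'-t)\langle p,u-u'\rangle\le(t'-t)\langle p,u\rangle .$$

Also $t\langle p,u\rangle=\langle x,u\rangle-|u|^2\le|x|^2/4$. ∎

**LEMMA 3.2.** *(a) If $S$ is admissible, then $\Pi$ splits.*

*(b) Let $H$ be a Hilbert sum of spaces $R^{n_i}$, and let $f_i:R^{n_i}\to R^{n_i}$ be nonexpansive, with $f_i(0)=0$. Then $f(x)=(f_i(x_i))_i$ splits. In particular, Hilbert sums of finite-dimensional closed, convex cones are admissible.*

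*(c) If $F$ splits and $\|F(x)\|\ge c\|x\|$ on $H$, with $c>0$, then each set $F^{-1}(q)$ is norm compact.*

**Proof.** (a) Let $y_k\rightharpoonup0$. Put $z=\Pi x$, $w=z-x$, and

$$u_k=\Pi(x+y_k)-z,\quad v_k=u_k-y_k,\quad a_k=\Pi y_k,\quad b_k=a_k-y_k .$$

These four sequences are weakly null. The pairs $(z,w)$, $(z+u_k,w+v_k)$ and $(a_k,b_k)$ belong to $\Lambda(S)$. In particular $\langle u_k,v_k\rangle=-\langle z,v_k\rangle-\langle u_k,w\rangle\to0$. As $u_k-a_k=v_k-b_k$, we obtain

$$\|u_k-a_k\|^2=\langle u_k,v_k\rangle-\langle u_k,b_k\rangle-\langle a_k,v_k\rangle\le\langle u_k,v_k\rangle+\langle z,b_k\rangle+\langle a_k,w\rangle\to0 .$$

(b) The map $f$ is nonexpansive. For bounded sequences, weak convergence is convergence in each block, so $f$ is weakly sequentially continuous. The $i$th block of $f(x+y_k)-f(x)-f(y_k)$ tends to zero and has norm at most $2|x_i|$. Dominated convergence completes the proof.

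(c) A sequence in $F^{-1}(q)$ is bounded, so a subsequence satisfies $x_k\rightharpoonup x$, and $F(x)=q$. Splitting gives $F(x_k-x)\to0$, whence $x_k\to x$. ∎

In the next two statements, $B$ is the closed ball of radius $R$ about $0$. The maps $F_t$, $0\le t\le1$, split, have a common Lipschitz constant $L$, and satisfy

$$\|F_t(x)-F_s(x)\|\le\omega(|t-s|)\|x\|\qquad(x\in H), \tag{3.1}$$

where $\omega$ is nondecreasing and $\omega(h)\to0$ as $h\to0$.

**LEMMA 3.3.** *Let $P_m\to I$ be a nondecreasing sequence of finite-rank orthogonal projections. Given $m$ and $\varepsilon>0$, there is an $m'>m$ such that, for all $t$, all $u\in B\cap P_mH$ and all $v\in B\cap(I-P_{m'})H$, the three quantities*

$$\|(I-P_{m'})F_t(u)\|,\qquad\|P_mF_t(v)\|,\qquad\|F_t(u+v)-F_t(u)-F_t(v)\|$$

*are at most $\varepsilon$.*

**Proof.** Otherwise, for each $m'>m$, choose $t_{m'},u_{m'},v_{m'}$ for which one of the quantities exceeds $\varepsilon$. Then $v_{m'}\rightharpoonup0$, and along a subsequence $t_{m'}\to t$ and $u_{m'}\to u$. Replacing $t_{m'},u_{m'}$ by $t,u$ changes each quantity by $o(1)$.

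After this replacement, the first quantity tends to zero because $P_{m'}\to I$. The second tends to zero because $F_t(v_{m'})\rightharpoonup0$ and $P_m$ has finite rank. The third tends to zero because $F_t$ splits. This is a contradiction. ∎

The following continuation theorem makes no assumption on the finite sections of $F_t$ for $t>0$.

**THEOREM 3.4.** *Suppose that $\|F_t(x)\|\ge c\|x\|$ for all $x\in B$ and all $t$, and that $F_0$ has essential sections on $B$ with constant $c$. If $\|q\|<cR$, then $F_1(x)=q$ for some $x\in B$.*

**Proof.** Let $P_m$ be the projections associated with $F_0$. It is enough to find, for each $m$, a point $x_m\in B$ with

$$P_mF_1(x_m)=P_mq. \tag{3.2}$$

Indeed, the weak limit of a subsequence then satisfies $F_1(x)=q$.

*Step 1: a finite-dimensional homotopy.* Choose a positive integer $M$ such that $c'=c-\omega(1/M)$ satisfies $c'R>\|q\|$. Then choose a positive integer $N$ and $\varepsilon>0$ such that

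$$c'R(1-N^{-1/2})-10\varepsilon\sqrt{M+2}-LR\sqrt{(M+1)/N}>\|q\|. \tag{3.3}$$

Put $K=2N(M+1)$. Starting from $m_0=m$, choose $m_0<m_1<\dots<m_K$ so that each consecutive pair satisfies Lemma 3.3, and write $E_k=P_{m_k}$.

Let $0<k<K$, $u\in B\cap E_{k-1}H$ and $v\in B\cap(I-E_{k+1})H$. Then, for all $t$,

$$\|(I-E_k)F_t(u)\|\le\varepsilon,\quad\|E_kF_t(v)\|\le\varepsilon,\quad\|F_t(u+v)-F_t(u)-F_t(v)\|\le\varepsilon. \tag{3.4}$$

Define mutually orthogonal projections, with sum $E_K$, by

$$Z_0=E_{2N},\qquad Z_j=E_{2N(j+1)}-E_{2Nj}\quad(1\le j\le M).$$

With $t_j=1-j/M$, define on $X=E_KH$ the homotopy

$$G_s(x)=\sum_{j=0}^MZ_jF_{st_j}(x),\qquad0\le s\le1 .$$

Each $G_s$ has Lipschitz constant at most $L\sqrt{M+1}$. We shall prove that

$$\|G_s(x)\|>\|q\|\quad\text{for } x\in X,\ \|x\|=R,\ 0\le s\le 1. \tag{3.5}$$

*Step 2: cutting $x$ into pieces.* Fix such an $x$. For each $j$, consider the $N$ projections $E_{k+1}-E_{k-1}$ with $k$ odd and $2Nj<k<2N(j+1)$. They are mutually orthogonal, and their ranges lie in $Z_jH$. Hence one of these indices, say $k_j$, satisfies

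$$\|(E_{k_j+1}-E_{k_j-1})x\|^2\le\|Z_jx\|^2/N .$$

Remove these $M+1$ components from $x$, and call the result $x'$. Then $\|x-x'\|\le R/\sqrt N$, and $x'$ is the orthogonal sum of the vectors

$$u_0=E_{k_0-1}x,\qquad u_j=(E_{k_j-1}-E_{k_{j-1}+1})x\ \ (1\le j\le M),\qquad u_{M+1}=(E_K-E_{k_M+1})x .$$

We also use the mutually orthogonal projections

$$W_0=E_{k_0},\qquad W_j=E_{k_j}-E_{k_{j-1}}\ \ (1\le j\le M),\qquad W_{M+1}=E_K-E_{k_M}.$$

Write $x'=a+u_j+b$, where $a=\sum_{i<j}u_i$ and $b=\sum_{i>j}u_i$. All partial sums lie in $B$. Apply (3.4) at $k_{j-1}$ and at $k_j$, omitting the first if $j=0$ and the second if $j=M+1$. We find that $F_t(x')$ is within $2\varepsilon$ of $F_t(a)+F_t(u_j)+F_t(b)$, and that $W_jF_t(a)$ and $W_jF_t(b)$ have norm at most $\varepsilon$. Thus, for all $t$,

$$\|W_j(F_t(x')-F_t(u_j))\|\le4\varepsilon\qquad(0\le j\le M+1). \tag{3.6}$$

For $j\le M$, (3.4) also gives $\|(I-W_j)F_t(u_j)\|\le2\varepsilon$, so that

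$$\|W_jF_t(u_j)\|\ge c\|u_j\|-2\varepsilon\qquad(0\le j\le M). \tag{3.7}$$

For the last piece we use the assumption on the sections of $F_0$:

$$\|W_{M+1}F_0(u_{M+1})\|\ge\|E_KF_0(u_{M+1})\|-\varepsilon\ge c\|u_{M+1}\|-\varepsilon. \tag{3.8}$$

*Step 3: proof of (3.5).* All the projections above commute. For $1\le j\le M$,

$$W_jG_s=W_jZ_{j-1}F_{st_{j-1}}+W_jZ_jF_{st_j}.$$

By (3.6), used twice, and (3.1),

$$\|W_jG_s(x')-W_jF_{st_j}(u_j)\|\le8\varepsilon+\omega(1/M)\|u_j\| .$$

At the two ends we have $W_0G_s=W_0F_s$ and $W_{M+1}G_s=W_{M+1}F_0$. Therefore (3.6)–(3.8) yield

$$\|W_jG_s(x')\|\ge c'\|u_j\|-10\varepsilon\qquad(0\le j\le M+1).$$

The triangle inequality in $R^{M+2}$ now gives

$$\|G_s(x')\|\ge c'\|x'\|-10\varepsilon\sqrt{M+2}.$$

Since $\|x-x'\|\le R/\sqrt N$, the Lipschitz bound for $G_s$ and (3.3) prove (3.5).

*Step 4: conclusion.* The map $G_0=E_KF_0$ has nonzero degree on $B\cap X$. By (3.5) and homotopy invariance, so does $G_1-E_Kq$. Hence $G_1(x_m)=E_Kq$ for some $x_m\in B\cap X$. Since $P_mH\subset Z_0H$ and $t_0=1$, applying $P_m$ gives (3.2). ∎

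For bounded sequences we need a different estimate.

**LEMMA 3.5.** *Let $S$ be a pointed, closed, convex cone in $R^n$, let $p\in\operatorname{int}S^*$, and let $A$ be dominated. Suppose that, for every $A'$ in the hull of $A$ and for $\tau=0,1$, the system*

$$(z_g,(A'z)_g+\tau p)\in\Lambda(S)\qquad(g\in\Gamma) \tag{3.9}$$

*has no nonzero solution in $\ell^\infty$. Then there is a constant $C$ with the following property. If $z,q\in\ell^\infty$, $\theta\ge0$, and the numbers $t_g\ge0$ satisfy*

$$|t_{gh}-t_g|\le\theta\rho(h),\qquad(z_g,(Az)_g+t_gp-q_g)\in\Lambda(S)\qquad(g,h\in\Gamma),$$

*then $\|z\|_\infty\le C(\|q\|_\infty+\theta)$.*

**Proof.** Take $\delta>0$ with $\langle p,z\rangle\ge\delta|z|$ on $S$. If there is no such $C$, scaling produces data $z^k,q^k,t^k,\theta_k$ with $\|z^k\|_\infty=1$ and $\|q^k\|_\infty+\theta_k\to0$. Choose $\gamma_k$ with $|z^k_{\gamma_k}|\ge1/2$. By Lemma 3.1 (b),

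$$\delta t^k_{\gamma_k}\le\alpha+\|q^k\|_\infty .$$

After a diagonal extraction, we may assume that $t^k_{\gamma_k}\to\tau\ge0$, that $z^k_{\gamma_kg}\to z_g$ for each $g$, and that $a(\gamma_kg,h)$ converges for all $g,h$. The last limits define an operator $A'$ in the hull.

Since $\theta_k\to0$, we have $t^k_{\gamma_kg}\to\tau$ for each $g$. By dominated convergence, $(Az^k)_{\gamma_kg}\to(A'z)_g$. Thus $z$ is a nonzero bounded solution of (3.9) for this $\tau$. Dividing by $\tau$ if $\tau>0$, we contradict the hypothesis. ∎

## 4. Solvability of the complementarity problem

We begin with bounded sequences, where the hypotheses of [12] can be kept in their original form.

**THEOREM 4.1.** *Let $\Gamma$ be a countable group, $S$ a pointed, closed, convex cone in $R^n$, and $p\in\operatorname{int}S^*$. Let $A$ be a dominated operator on $\ell^\infty(\Gamma,R^n)$. Suppose that (3.9) has no nonzero bounded solution for $\tau=0,1$ and for any $A'$ in the hull of $A$.*

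*(a) For each $q\in\ell^\infty$ there is a $z\in\ell^\infty$ with*

$$(z_g,(Az)_g-q_g)\in\Lambda(S)\qquad(g\in\Gamma). \tag{4.1}$$

*Moreover, all bounded solutions satisfy $\|z\|_\infty\le C\|q\|_\infty$, with $C$ independent of $q$.*

*(b) If $\Gamma=Z^d$, there is a nonnegative $\kappa\in\ell^1(Z^d)$, independent of $q$, such that all bounded solutions satisfy*

$$|z_g|\le\sum_h\kappa_{g-h}|q_h| .$$

*Consequently (4.1) has a solution in $\ell^r$ whenever $q\in\ell^r$, $1\le r\le\infty$.*

**Proof.** (a) The estimate is Lemma 3.5 with $t_g=\theta=0$. For existence, take $C$ and $\delta$ from that lemma and its proof, and define $R$ and $T$ by

$$R=C(\|q\|_\infty+1)+1,\qquad\delta T=(1+\alpha)R+\|q\|_\infty .$$

Fix $\theta\in(0,1]$. Let $X$ be the space of sequences supported in the finite set $\Omega=\{g:\theta\rho(g)\le T\}$. For $0\le s\le T$, define $\Phi_s:X\to X$ by

$$\Phi_s(z)_g=z_g-\Pi\big(z_g-(Az)_g+q_g-(s+\theta\rho(g))p\big)\qquad(g\in\Omega).$$

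Suppose that $\Phi_s(z)=0$ and $\|z\|_\infty\le R$. Then

$$(z_g,(Az)_g+(s+\theta\rho(g))p-q_g)\in\Lambda(S) \tag{4.2}$$

for $g\in\Omega$. For $g\notin\Omega$ we have $z_g=0$ and $s+\theta\rho(g)>T$, so (4.2) holds there too, by Lemma 3.1 (a). Lemma 3.5 now gives $\|z\|_\infty<R$.

Thus no $\Phi_s$ vanishes on the boundary of the ball $\|z\|_\infty\le R$ of $X$. On this ball $\Phi_T$ is the identity, again by Lemma 3.1 (a). Hence $\Phi_0$ has degree one, and (4.2) with $s=0$ has a solution $z^\theta$ of norm less than $R$.

Let $\theta\to0$ along a sequence for which $z^\theta$ converges in every coordinate. By dominated convergence, the limit satisfies (4.1).

(b) We write the group additively, with $|h|$ the maximum norm. For a positive integer $N$, put $\varphi(h)=\max(0,1-|h|/N)$ and $\varphi^\gamma(g)=\varphi(g-\gamma)$. Given a bounded solution $z$, let $b(\gamma)=\|\varphi^\gamma z\|_\infty$.

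The sequence $\varphi^\gamma z$ solves (4.1) with $q$ replaced by $\varphi^\gamma q+A(\varphi^\gamma z)-\varphi^\gamma Az$. By (a),

$$b(\gamma)\le C\|\varphi^\gamma q\|_\infty+C\sup_g\sum_h\alpha_h|\varphi^\gamma(g+h)-\varphi^\gamma(g)|\,|z_{g+h}| .$$

The difference in this sum has modulus at most $\min(1,|h|/N)$. It vanishes unless $g+h$ is within distance $N$ of $\gamma$ or of $\gamma+h$. A point within $N$ of $\gamma$ is within $N/2$ of $\gamma+Ne$ for some $e\in\{-1,0,1\}^d$, and at such a point $|z|\le2b(\gamma+Ne)$. Therefore

$$b(\gamma)\le C(\varphi*|q|)(\gamma)+2C\sum_h\alpha_h\min(1,|h|/N)\sum_e\big[b(\gamma+Ne)+b(\gamma+h+Ne)\big].$$

The last term is $(v*b)(\gamma)$ for a nonnegative sequence $v$, independent of $z$ and $q$, with

$$\|v\|_1=4\cdot3^dC\sum_h\alpha_h\min(1,|h|/N).$$

Fix $N$ so large that $\|v\|_1\le1/2$. Since $b$ is bounded, iteration gives $b\le\kappa*|q|$, where $\kappa=C\sum_{k\ge0}v^{*k}*\varphi\in\ell^1$. Finally $|z_\gamma|\le b(\gamma)$, and the assertion about $\ell^r$ follows from Young's inequality. ∎

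For the trivial group, part (a) is Theorem 4.2 of [12]. In the next theorem no decay or translation structure is required of $A$.

**THEOREM 4.2.** *Let $H$ be the Hilbert sum of finitely or countably many spaces $R^{n_i}$, and let $S$ be the sum of closed, convex cones $S_i\subset R^{n_i}$. Let $p_i\in R^{n_i}$ satisfy $\langle p_i,x\rangle\ge\delta|x|$ on $S_i$, with $\delta>0$ independent of $i$. Let $A$ be a bounded linear operator on $H$. Suppose there is a $C$ such that $\|z\|\le C\|q\|$ whenever $z,q\in H$, $\tau\ge0$ and*

$$(z_i,(Az)_i+\tau p_i-q_i)\in\Lambda(S_i)\quad\text{for all } i. \tag{4.3}$$

*Then, for each $q\in H$, the solution set of (1.1) is nonempty and norm compact.*

The sequence $(p_i)$ is not required to lie in $H$. With a single block, the assumed bound is equivalent to the two hypotheses of [12]. In one direction, take $q=0$. In the other, use Lemma 3.5 for the trivial group.

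**Proof.** For $\tau\ge0$, put

$$Q_\tau(x)=(\Pi_i(x_i-\tau p_i))_i,\qquad N^\tau=I+(A-I)Q_\tau,$$

where $\Pi_i$ projects onto $S_i$. By Lemmas 3.1 (a) and 3.2 (b), these maps act in $H$ and split. The maps $N^\tau$ have the common Lipschitz constant $1+\|A-I\|$.

If $N^\tau(x)=y$, then $z=Q_\tau(x)$ satisfies (4.3) with $y$ in place of $q$, and $x=y-(A-I)z$. Consequently

$$\|N^\tau(x)\|\ge c\|x\|,\qquad c=(1+C\|A-I\|)^{-1}.$$

Fix $q$ and $R>\|q\|/c$, and put $T=R/\delta$. For $0<\eta<T$, let

$$F_t=N^{\tau(t)},\qquad\tau(t)=T(\eta/T)^t\qquad(0\le t\le1).$$

Summing Lemma 3.1 (c) over the blocks shows that (3.1) holds with

$$\omega(h)=\tfrac12\|A-I\|\big((T/\eta)^h-1\big)^{1/2}.$$

By Lemma 3.1 (a), $F_0$ is the identity on the ball of radius $R$. Theorem 3.4 therefore gives a solution of $N^\eta(x)=q$. Hence there is a solution $z^\eta$ of (4.3) with $\tau=\eta$, and $\|z^\eta\|\le C\|q\|$.

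Let $\eta\to0$ along a sequence for which $z^\eta\rightharpoonup z$. Then $z^\eta$ and $Az^\eta$ converge in each block. So $z$ satisfies (4.3) with $\tau=0$, and thus solves (1.1).

The solution set is $\Pi(N_A^{-1}(q))$, and $N_A=N^0$. It is compact by Lemma 3.2 (c). ∎

We now drop the product structure of the cone.

**THEOREM 4.3.** *Let $S$ be an admissible cone in a separable Hilbert space $H$. Suppose that $A$ is joined, by a norm-continuous path in $J_u$, to an operator $A_0$ whose normal map has essential sections on the unit ball; for instance, $A_0=I$. Then, for each $q\in H$, the solution set of (1.1) is nonempty and norm compact.*

**Proof.** Let $A_t$ be the path, with $A_1=A$, and put $F_t=N_{A_t}$. These maps split by Lemma 3.2 (a), and they have a common Lipschitz constant. Also

$$\|F_t(x)-F_s(x)\|\le\|A_t-A_s\|\,\|x\| .$$

This gives (3.1) and shows that $c(A_t)$ is continuous in $t$. Hence $c(A_t)$ has a positive lower bound.

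By homogeneity, $F_0$ has essential sections on every ball, with the same constant. Theorem 3.4, applied to a sufficiently large ball, gives a solution of $N_Ax=q$. Compactness follows from Lemma 3.2 (c). ∎

In $R^n$ every closed, convex cone is admissible, and the choice $A_0=A$, $P_m=I$ gives the nonzero degree criterion.

**REMARK 4.4.** The theorems apply in cases where no finite section is even feasible. On $Z$, with $n=1$, $S=R_+$ and $p=1$, let

$$(Dz)_j=-z_{j-1}+\sum_{k\ge1}2^{1-k}z_{j+k},\qquad A=D-\tfrac14I .$$

The sign pattern is suggested by Yablo's paradox [17].

In every finite principal submatrix of $A$, the last row is nonpositive. Thus every finite section of the problem is infeasible when all $q_j>0$. Moreover, the unit vectors satisfy $e_j\rightharpoonup0$ in $\ell^2$, while $\langle Ae_j,e_j\rangle=-1/4$. Hence $A$ is not a compact perturbation of a copositive operator, it is not of class $(S)_+$, and its quadratic form is not weakly lower semicontinuous on the cone.

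Nevertheless, $A$ satisfies the hypotheses of Theorem 4.2. For $z\in\ell^2$, put $\sigma_k=\sum_jz_jz_{j+k}$. Then

$$\langle Dz,z\rangle=\sum_{k\ge2}2^{1-k}\sigma_k,\qquad\sum_jz_j(Dz)_{j+1}=2\langle Dz,z\rangle-\|z\|^2 .$$

Let $z$ satisfy (4.3), and put $y=q+z/4$ and $w_j=(Dz)_j+\tau-y_j$. Summing the equations $z_jw_j=0$ gives

$$\langle Dz,z\rangle+\tau\sum_jz_j=\langle y,z\rangle .$$

Summing the inequalities $z_jw_{j+1}\ge0$ then gives

$$\|z\|^2\le2\langle Dz,z\rangle+\tau\sum_jz_j+\|y\|\,\|z\|\le3\|y\|\,\|z\| .$$

Hence $\|z\|\le3\|q\|+\frac34\|z\|$, that is, $\|z\|\le12\|q\|$.

The operator also satisfies the hypotheses of Theorem 4.1. Let $z$ be a bounded solution of (3.9), and let $z^N$ be its truncation to $[-N,N]$. Then $z^N$ satisfies (4.3) with

$$q^N_j=(A(z^N-z))_j\quad(|j|\le N),\qquad q^N_j=(Az^N)_j\quad(|j|>N).$$

Since $|q^N_j|\le4\|z\|_\infty2^{-||j|-N|}$, the $\ell^2$ norms of $q^N$ are bounded. The estimate just proved shows first that $z\in\ell^2$, and then that $z=0$.

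Thus the problem for $A$ has a solution in $\ell^r$ for every $q\in\ell^r$, $1\le r\le\infty$.

**REMARK 4.5.** The hypothesis involving $p$ does not imply that the segment from $A$ to $I$ lies in $J$. The matrix

$$A_1=\begin{bmatrix}-4&2\\-3&1\end{bmatrix}$$

satisfies the hypotheses of [12] on $R^2_+$ with $p=(2,1)^T$, as inspection of the three nonempty supports shows. Yet $(A_1+2I)(1,1)^T=0$. An infinite direct sum of copies of $A_1$ satisfies the hypothesis of Theorem 4.2, although the segment joining it to $I$ leaves $J$ in every block.

**REMARK 4.6.** The uniformity assumptions cannot be omitted. Let $U$ be the right shift on sequences indexed by $j\ge1$, let $A=I-2U$, and let $S_j=R_+$. With $z_0=0$, the system (4.3) becomes

$$z_j=\max(0,\,2z_{j-1}+q_j-\tau p_j).$$

For $q=0$, $\tau\ge0$ and $p_j>0$, its only solution is zero. Also $A\in J_u$ on $\ell^2$, because a solution of (1.1) satisfies $0\le2z_{j-1}\le z_j-q_j$, whence $\|z\|\le\|q\|$. But for $q=e_1$ and $\tau=0$ we are forced to take $z_j=2^{j-1}$, which is unbounded.

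So in Theorem 4.2 it is not enough to assume the bound for $\tau=0$, together with the absence of nonzero solutions for $q=0$, $\tau>0$. Extending $A$ by the identity on the indices $j\le0$ shows likewise that the hull in Theorem 4.1 cannot be replaced by $A$ alone.

The common constant $\delta$ is also needed. Take $p_j=2^{-j}$. Let $z\in\ell^2$ be a nonzero solution of (4.3), and let $k$ be the first index with $z_k>0$. Then $\tau p_k\le\|q\|$. The vector $z$ solves (1.1) for the data equal to $0$ for $j<k$ and to $q_j-\tau p_j$ for $j\ge k$, and these data have norm at most $3\|q\|$. Thus the bound of Theorem 4.2 holds with $C=3$, while its conclusion fails.

**REMARK 4.7.** Admissibility cannot be omitted from Theorem 4.3. The following example uses the shift in the manner of Kakutani [9]. In $R\oplus\ell^2$, take

$$S=S^*=\{(s,x):\|x\|\le s\},\qquad A(s,x)=(2s,Ux),\qquad q=(2,e_1+e_2).$$

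On $S$ we have $\langle Az,z\rangle\ge\|z\|^2/2$, so the segment from $I$ to $A$ lies in $J_u$.

Zero does not solve (1.1), since $-q\notin S^*$. A nonzero solution $(s,x)$ would satisfy $Az-q=\lambda(s,-x)$ for some $\lambda\ge0$, with $\|x\|=s$ if $\lambda>0$. This means that

$$(2-\lambda)s=2,\qquad(U+\lambda I)(x-e_1)=(1-\lambda)e_1 .$$

The second equation has a solution in $\ell^2$ only if $\lambda\ge1$, and then $\|x-e_1\|^2=(\lambda-1)/(\lambda+1)<1$. The first equation then gives $s\ge2>\|x\|$, a contradiction. We do not claim that admissibility is necessary for each individual cone.
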